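\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uq}{\underline{q}}
\newcommand{\uu}{\underline{u}}
\newcommand{\uf}{\underline{f}}

\begin{document}
\title{Age-Rate Tradeoffs of XOR Broadcasting\\ in Erasure Networks with Many Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum age of information (AoI) under rate constraints is studied for broadcast packet erasure channels with feedback, XOR coding and uncoded caching. The number $M$ of users tends to infinity, weights are of order $1$, target rates are of order $1/M$, and erasure probabilities stay away from $0$ and $1$. In this regime, the upper bound of Chen, Liu, Wang and Saeedi Bidokhti is lowered by a constant factor for every joint erasure law. For independent erasures, a stronger upper bound and a new lower bound are proved. They determine the minimum AoI up to a factor $1+o(1)$ (i) on the whole rate region if the arrival rates are $\omega(1/M)$, and (ii) for all arrival rates if the target sum rate is $1-\omega(1/\ln M)$. Otherwise they are within a factor $2+o(1)$. In case (ii), erasures cause no first-order loss in AoI. For symmetric networks with independent erasures and a fixed arrival rate, the first-order tradeoff is found in closed form, and it takes place in a window of sum rates of width $\Theta(1/\ln M)$.
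\end{abstract}

\section{Introduction}
A base station that sends status updates to many devices must keep each device current, and often must also deliver a prescribed amount of data to it. The first goal is measured by the {\it Age of Information (AoI)} \cite{kaul} and the second by the communication rate. This paper asks how much age a large erasure network must give up to reach a given rate.

Without coding, age-based scheduling has been studied for unreliable links \cite{kadota18}, throughput constraints \cite{kadota19} and random arrivals \cite{kadota21}. Wang and Hou \cite{wanghou} recently described a throughput-AoI region through a second-order approximation. With $M$ users and erasure probability $\epsilon$, an uncoded schedule has sum rate at most $1-\epsilon$ and average age at least $M/(2(1-\epsilon))$. Higher rates are possible when overheard packets are combined in retransmissions \cite{larsson,wang12,gatzianas}, but these rates are established with long batches or queues. The effect of such coding on age was examined for two users in \cite{chen19}, where larger gains were anticipated for many users.

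The closest work is that of Chen, Liu, Wang and Saeedi Bidokhti \cite{source}, whose model we use. For weights $\alpha_i$, arrival rates $\theta_i$, erasure probabilities $\epsilon_i$ and target rates $q_i$, their Theorem~2 bounds the minimum expected weighted sum of AoI (EAoI) by
\begin{equation}\label{eq:old}
J(\uq)\le \frac1M\sum_{i=1}^M\alpha_i\Big(\frac1{\theta_i}+\frac1{q_i(1-\epsilon_i)}\Big)+\lambda ,
\end{equation}
where $\lambda>0$ is a parameter of a max-weight policy. We know of no later improvement for this model. Consider a symmetric network with independent erasures, unit weights, fixed $\theta$ and $\epsilon\in(0,1)$, and a feasible sum rate $1-\delta$ bounded away from zero. The bounds of \cite{source} then place $J(\uq)$ between about $M/2$ and $M/((1-\delta)(1-\epsilon))$. We prove that, with XOR coding and uncoded caching and as $M\to\infty$,
\begin{equation}\label{eq:curve}
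J(\uq)=\frac{(1+o(1))\,M}{2\min\big\{1,\ (1-\epsilon)\big(1+\delta\log_{1/(1-\epsilon)}M\big)\big\}} .
\end{equation}

More generally, we obtain the following for large networks of comparable users (Assumption~\ref{as}). (i) For every joint erasure law, the $i$th term of \eqref{eq:old} is divided by at least $2-\epsilon_i$, up to lower-order terms. For independent erasures, timely coded retransmissions give a stronger bound (Theorem~\ref{th:up}). (ii) For independent erasures, we prove a lower bound for all policies with XOR coding and uncoded caching (Theorem~\ref{th:low}). (iii) The two bounds agree to first order if the arrival rates are $\omega(1/M)$ or the sum rate is $1-\omega(1/\ln M)$ (Theorem~\ref{th:match}).

Several ingredients come from earlier work. Retransmission by clique covers goes back to Birk and Kol \cite{birk}, and random graphs were used to estimate the completion time of such schemes in \cite{tajbakhsh,yu}. Lemma~\ref{lem:fast} adapts Bollob\'as's coloring argument \cite{bollobas}, and Lemma~\ref{lem:slow} is a variant of multi-user ARQ \cite{larsson}. Threshold rules for a single source with random arrivals appear in \cite{hsu,saurav}, and Lemma~\ref{lem:single} is a finite-horizon form of their optimality. The main new steps are the reuse of age-driven transmissions by a rate-achieving code (Lemma~\ref{lem:rate}) and a converse for timely retransmissions under adaptive policies (Lemma~\ref{lem:cost}).

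\subsection{Notation}
Vectors are underlined, sets are calligraphic, $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $L=\ln M$. Constants in $O(\cdot)$ depend only on the constant $A$ of Assumption~\ref{as}. Unless a time horizon is the variable, $o(\cdot)$ refers to $M\to\infty$ with $A$ and any auxiliary constants fixed. For a fixed network, $o_P(N)$ denotes a random variable whose ratio to $N$ tends to $0$ in probability as $N\to\infty$.

\section{System Model}
At the start of each slot, a packet owned by user $i\in[M]$ is generated with probability $\theta_i$, independently across users and slots. Buffers are unlimited. A transmission takes one slot and reaches user $i$ with probability $p_i=1-\epsilon_i$. The vectors of reception indicators are i.i.d.\ over slots and independent of the arrivals, and the encoder learns them through feedback. We speak of {\it independent erasures} if their coordinates are also independent.

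\subsection{Coding Actions with Uncoded Caching}
In each slot the encoder idles or sends the XOR of a {\it clique}. This is a set of undelivered packets with distinct owners, in which every owner holds all the packets other than its own. A single packet is a clique, and cliques need not be maximal. Any user that receives the XOR and holds all but one of its packets learns the remaining one and keeps it. Undecodable XORs are discarded. A packet is {\it delivered} when its owner learns it. A {\it policy} is a causal, possibly randomized, rule for choosing these actions.

Nobody holds a packet that has never been sent, so the {\it first transmission} of a packet is uncoded. All other transmissions are called {\it retransmissions}.

\subsection{Age and Rate Efficiency}
The age $h_i(k)$ is $k$ minus the latest generation slot among the packets delivered to user $i$ before slot $k$, this slot being $0$ if there are none. Let $d_i(k)$ indicate a delivery to user $i$ in slot $k$. For a policy $\pi$, put
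\[
J^\pi=\limsup_{K\to\infty}\frac1{MK}\sum_{k=1}^K\sum_{i=1}^M\alpha_i\E[h_i(k)],\qquad
r_i^\pi=\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\E[d_i(k)] .
\]
The minimum EAoI is $J(\uq)=\inf\{J^\pi: r_i^\pi\ge q_i\text{ for all }i\}$. We write $\delta=1-\sum_iq_i$.

Let $x_i(K)=q_iK-\sum_{k\le K}d_i(k)$ be the throughput debt. Let $\mathcal C$ be the set of $\uq$ for which some policy has $\E[x_i^+(K)]=o(K)$ for all $i$. Every $\uq\in\mathcal C$ satisfies $q_i\le\theta_i$ and $\delta\ge0$.

The bound \eqref{eq:old} is stated for those $\uq$ for which the debts can be strongly stabilized, meaning that $\frac1K\sum_{k\le K}\E[x_i^+(k)]$ stays bounded. All such $\uq$ lie in $\mathcal C$. Indeed, a debt changes by at most one per slot, so $x_i^+(K)^2\le2\sum_{k=K}^{2K}x_i^+(k)$, and $\E[x_i^+(K)^2]$ grows at most linearly.

\begin{assumption}\label{as}
For a constant $A\ge2$ that does not depend on $M$, and for all $i$,
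\[
1/A\le\alpha_i\le A,\qquad 1/A\le Mq_i\le A,\qquad 1/A\le\epsilon_i\le1-1/A .
\]
\end{assumption}
This assumption is in force throughout. We set
\[
a_i=\ln(1/p_i)\in[1/A,A],\qquad \kappa_i=a_i/p_i\in[1/A,A^2].
\]

\section{Scheduling Coding Actions on Two Time Scales}
A lost packet can be repaired soon, which helps both age and rate, or much later, which helps only the rate. We first bound the two costs and then build a policy that uses both kinds of repair.

\subsection{The Cost of Retransmissions}
\begin{lemma}\label{lem:fast}
Let erasures be independent. Suppose that each user in a fixed set $\mathcal U\subset[M]$ has one packet that was sent once and was lost at that user. These packets can all be delivered in an expected number of slots at most $\frac1L\sum_{i\in\mathcal U}\kappa_i+o(M/L)$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:fast}.\end{proof}

\begin{definition}\label{def:load}
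The vector $\uq$ has {\it load at most $b$} if for every $N$ there is a batch procedure with the following property. Given the packets generated in $N$ consecutive slots, it sends at most $bN+o_P(N)$ cliques and delivers at least $q_iN-o_P(N)$ packets to each user $i$.
\end{definition}
Every $\uq\in\mathcal C$ has load at most $1$: replay the first $N$ slots of a policy that witnesses $\uq\in\mathcal C$.

\begin{lemma}\label{lem:slow}
If erasures are independent and $q_i\le\theta_i$ for all $i$, then $\uq$ has load at most $1-\delta+O(1/M)$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:slow}.\end{proof}

Thus an early repair takes about $\kappa_i/L$ slots, while a late one takes $O(1/M)$. Think of $u_i$ as the rate of first transmissions for user $i$, and of $f_i$ as its rate of timely deliveries. Let $\mathcal F(\uq)$ be the polytope of pairs $(\uu,\uf)$ with
\begin{equation}\label{eq:F}
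q_i\le u_i\le\theta_i,\qquad p_iu_i\le f_i\le u_i,\qquad \sum_{i}u_i+\frac1L\sum_i\kappa_i(f_i-p_iu_i)\le1 .
\end{equation}
If $\uq\in\mathcal C$, it contains the point $u_i=q_i$, $f_i=p_iq_i$.

\subsection{A Two-Layer Policy}
Fix $(\uu,\uf)\in\mathcal F(\uq)$, a family of batch procedures as in Definition~\ref{def:load}, and a small $\eta>0$. Divide time into {\it frames} of $B=\lfloor\eta M\rfloor$ slots, and group the frames into {\it blocks} of $W=B\lceil\eta^{-2}\rceil$ slots. Group the blocks into {\it epochs}, the $n$th of which has $n$ blocks. Put
\[
s_i=\frac{f_i}{u_i}\in[p_i,1],\qquad \tau_i=B+\Big\lceil\frac{1+\eta}{f_i}-\frac1{\theta_is_i}\Big\rceil .
\]
Since $\theta_is_i\ge f_i$, we have $\tau_i\ge B$.

\begin{definition}\label{def:pol}
The two-layer policy operates as follows.

{\it Foreground.} At the start of each frame, the encoder goes through the slots of the preceding frame, one user at a time. In each of these slots the user is awake or asleep. A packet generated while its owner $i$ is awake is sent uncoded. If it is lost, it is {\it marked} with probability $(s_i-p_i)/\epsilon_i$. A packet that is received by its owner or marked is a {\it success}. A success generated in slot $g$ puts its owner to sleep in slots $g+1,\dots,g+\tau_i$. The marked packets, at most one per user, are then delivered by Lemma~\ref{lem:fast}.

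If this work needs more than $B$ slots, the scanned frame {\it overflows}. The remaining transmissions are then skipped, and the encoder simulates their feedback privately. When the scan enters a new block, the remaining sleep times are redrawn independently from their stationary distributions.

{\it Background.} After the first frame of epoch $n+1$, the slots of that epoch left free by the foreground are used to emulate the batch procedure on the packets of epoch $n$. Suppose the procedure asks for its $m$th first transmission for user $i$. If the foreground actually sent at least $m$ packets of that user and epoch, the $m$th of them and its recorded feedback are used, and no slot is spent. Otherwise an unsent packet of that user and epoch is transmitted. Retransmissions are sent as requested, omitting packets already delivered. If nothing remains to be sent, the feedback is simulated. The emulation is abandoned at the end of epoch $n+1$.
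\end{definition}

The foreground does not depend on the background, and its blocks are i.i.d. Let $\hat u_i$ be its mean number of actual first transmissions per slot for user $i$, and let $\beta$ be its mean number of actual retransmissions per slot.

\begin{lemma}\label{lem:rate}
For any joint erasure law, suppose that the batch procedures have load at most $b$ and
\begin{equation}\label{eq:room}
b+\sum_i(\hat u_i-q_i)^++\beta\le1 .
\end{equation}
Then the two-layer policy has $\E[x_i^+(K)]=o(K)$, and hence $r_i^\pi\ge q_i$, for all $i$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:rate}.\end{proof}

\begin{theorem}\label{th:up}
Let Assumption~\ref{as} hold and let $\uq\in\mathcal C$. For every joint erasure law,
\begin{equation}\label{eq:up1}
J(\uq)\le\frac1M\sum_{i=1}^M\alpha_i\frac{1+(q_i/\theta_i)^2}{2q_i(1-\epsilon_i)}+o(M).
\end{equation}
For independent erasures, $J(\uq)\le J^+(\uq)+o(M)$, where
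\begin{equation}\label{eq:up2}
J^+(\uq)=\min_{(\uu,\uf)\in\mathcal F(\uq)}\frac1M\sum_{i=1}^M\alpha_i\frac{1+(u_i/\theta_i)^2}{2f_i}.
\end{equation}
The error terms depend only on $A$ and $M$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:up}.\end{proof}

\begin{remark}
With $y=q_i/\theta_i\in(0,1]$, the ratio of the $i$th term of \eqref{eq:old} to that of \eqref{eq:up1} is $2(1+p_iy)/(1+y^2)$. This is at least $1+p_i=2-\epsilon_i$, because
\[
2(1+p_iy)-(1+p_i)(1+y^2)=(1-y)\big(1-p_i+(1+p_i)y\big)\ge0 .
\]
Both bounds are of order $M$. So under Assumption~\ref{as} and for large $M$, \eqref{eq:up1} is smaller than \eqref{eq:old} by a constant factor.
\end{remark}

\section{Lower Bound}
The next lemma shows that the cost $\kappa_i/L$ of an early repair cannot be reduced. This does not follow from the clique number of a random graph alone. The encoder chooses whom to serve after seeing the feedback, and each retransmission creates further side information.

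\begin{lemma}\label{lem:cost}
Let erasures be independent, fix $\eta\in(0,1)$, and let $M$ be large in terms of $A$ and $\eta$. Consider any policy and any window of $T=\lceil M/\eta\rceil$ consecutive slots. Let $R$ be the number of retransmissions in the window. Let $V_i$ count the packets of user $i$ that are first transmitted in the window and are delivered by a retransmission in the window. Then
\[
\sum_i\kappa_i\E[V_i]\le(1+2\eta)L\,\E[R]+\eta T .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{ap:cost}.\end{proof}

To pass from timely deliveries to age, we use a bound that relies only on causality and on the arrival process.

\begin{lemma}\label{lem:single}
Consider any window of $T\ge1$ consecutive slots. Let $N_i$ count the packets of user $i$ that are both generated and delivered in it. For every $f\in(0,\theta_i]$,
\[
\frac1T\sum_{k\text{ in the window}}\E[h_i(k)]\ge\frac{1+(f/\theta_i)^2}{2f}-\frac1{2f^2}\Big(\frac{\E[N_i]}T-f\Big)^+-\frac2{f^2T}.
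\]
\end{lemma}
\begin{proof}See Appendix~\ref{ap:single}.\end{proof}

\begin{theorem}\label{th:low}
Let Assumption~\ref{as} hold, let erasures be independent, and let $\uq\in\mathcal C$. Then $J(\uq)\ge J^-(\uq)-o(M)$, where
\[
J^-(\uq)=\min_{(\uu,\uf)\in\mathcal F(\uq)}\frac1M\sum_{i=1}^M\alpha_i\frac{1+(f_i/\theta_i)^2}{2f_i}.
\]
The error term depends only on $A$ and $M$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:low}.\end{proof}

\begin{theorem}\label{th:match}
Consider a sequence of networks with $M\to\infty$ that satisfy the hypotheses of Theorem~\ref{th:low}. Then $M/(2A)\le J^-(\uq)\le J^+(\uq)\le2J^-(\uq)$. Moreover:
\begin{itemize}
\item[(a)] If $M\min_i\theta_i\to\infty$, then
\[
J(\uq)=(1+o(1))\min_{(\uu,\uf)\in\mathcal F(\uq)}\frac1M\sum_{i=1}^M\frac{\alpha_i}{2f_i}.
\]
\item[(b)] If $\delta\ln M\to\infty$, then $J(\uq)=(1+o(1))J^0(\uq)$, where
\[
J^0(\uq)=\min\Big\{\frac1M\sum_{i=1}^M\alpha_i\frac{1+(u_i/\theta_i)^2}{2u_i}:\ q_i\le u_i\le\theta_i,\ \sum_iu_i\le1\Big\}.
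\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:match}.\end{proof}

\begin{remark}\label{rem:all}
The value $J^0(\uq)$ does not involve the erasure probabilities. It is a lower bound for every causal scheme that meets the rate constraints and delivers at most $K$ packets in the first $K$ slots. To see this, take a limit point $\uu$ of the expected delivery rates, and apply Lemma~\ref{lem:single} to $[K]$ with $f=u_i$ along the corresponding subsequence. This covers scheduling over an erasure-free channel. It also covers scalar linear codes with coded caching over any field, since $K$ transmitted combinations span at most $K$ packets. In case (b), neither can lower the EAoI to first order.
\end{remark}

\begin{corollary}\label{cor}
Let erasures be independent, and let $\alpha_i=1$, $\epsilon_i=\epsilon$, $\theta_i=\theta$ and $q_i=(1-\delta)/M$. Here $\epsilon\in(0,1)$ and $\theta\in(0,1]$ are fixed, while $\delta$ may depend on $M$ and stays bounded away from $1$. If $\uq\in\mathcal C$, then \eqref{eq:curve} holds. There is a constant $c$ such that $\uq\in\mathcal C$ whenever $\delta\ge c/M$ and $M$ is large.
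\end{corollary}
\begin{proof}See Appendix~\ref{ap:cor}.\end{proof}

\section{Discussion}
This section concerns the symmetric networks of Corollary~\ref{cor}. The argument of Remark~\ref{rem:all} shows that a policy with sum rate at most $S$ has EAoI at least $M/(2S)$; see also \cite[Theorem~3]{source}.

\subsection{Benefits of Coding}
Uncoded policies have EAoI at least $M/(2(1-\epsilon))$. Coding attains $(1+o(1))M/2$ at every fixed sum rate in $(0,1)$. The gain that simulations in \cite{source} show growing with $M$ is therefore linear in $M$. For $\epsilon=0.6$ and sum rate $0.4$, the bound \eqref{eq:old} is asymptotic to $6.25M$, uncoded policies need at least $1.25M$, and the optimum is asymptotic to $0.5M$.

\subsection{Impact of Clique Size}
Suppose cliques have at most $\ell$ packets, and a fraction $U$ of the slots carries first transmissions. The sum rate is then at most $\min\{U,(1-\epsilon)(U+\ell(1-U))\}$. Maximizing over $U$ gives
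\[
J^\pi\ge\frac M2\Big(1+\frac{\epsilon}{(1-\epsilon)\ell}\Big).
\]
Pairwise XORs perform well in the six-user simulations of \cite{source}. For $\epsilon=0.6$ and a fixed sum rate, however, they lose a factor of at least $1.75-o(1)$ as $M$ grows.

\subsection{Tradeoff between Age and Rate}
Write $\delta=t/\log_{1/(1-\epsilon)}M$ with $t>0$ fixed. For $t\ge\epsilon/(1-\epsilon)$, there is room to repair almost every loss early, and $J(\uq)/M\to1/2$. For smaller $t$, some repairs must be postponed, and $J(\uq)/M\to1/(2(1-\epsilon)(1+t))$. As $t\to0$, this limit rises to the uncoded lower bound $1/(2(1-\epsilon))$, so the whole coding gain is spent on rate.

\section{Conclusion}
For many comparable users with independent erasures, XOR coding and uncoded caching, we found the minimum EAoI to first order when the arrival rates are $\omega(1/M)$ or the sum rate is $1-\omega(1/\ln M)$. If neither condition holds, a gap of a factor at most $2+o(1)$ remains. The results are asymptotic and give no improvement of \eqref{eq:old} for a specified small $M$. They concern the optimal value, and do not bound the max-weight policy of \cite{source}. Our policy searches for near-maximum cliques and is not claimed to be computationally efficient. We leave open whether coded caching changes the tradeoff when $\delta=O(1/\ln M)$.

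\appendices

\section{Proof of Lemma~\ref{lem:fast}}\label{ap:fast}
We use Janson's inequality \cite{janson} in the following form. In a random graph with independent edges, let $\mu$ be the expected number of $\ell$-cliques. Let $\Delta$ be the expected number of ordered pairs of $\ell$-cliques, possibly equal, that share an edge. Then the probability of having no $\ell$-clique is at most $\exp(-\mu^2/(2\Delta))$.

Fix $\zeta\in(0,1/2)$. Split $\mathcal U$ into classes, whose number is bounded in terms of $A$ and $\zeta$, so that the $a_i$ within a class differ by a factor at most $1+\zeta$. Consider one class, and let $a$ be its largest $a_i$. Join two of its users if each received the other's packet. The edges are independent and have probability at least $e^{-2a}$. We may therefore couple this graph to contain a random graph with edge probability exactly $e^{-2a}$.

Let $m=\lceil M/L^2\rceil$ and $\ell=\lfloor(1-\zeta)L/a\rfloor$. Two uniform $\ell$-subsets of an $m$-set share $j$ elements with probability at most $(\ell^2/m)^j$. On any fixed set of $m$ vertices, it follows that
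\[
\frac{\Delta}{\mu^2}\le\sum_{j=2}^\ell\Big(\frac{\ell^2e^{a(j-1)}}m\Big)^j\le M^{-2+o(1)} .
\]
For the last inequality, the base is $M^{-1+o(1)}$ when $j<4/\zeta$. For all $j\le\ell$ the base is at most $M^{-\zeta/2}$ once $M$ is large, so each term with $j\ge4/\zeta$ is at most $M^{-2}$. Hence, except with probability $2^M\exp(-M^{2-o(1)})$, every set of $m$ vertices contains an $\ell$-clique.

Send $\ell$-cliques of undelivered packets of the class as long as one exists. Then send each remaining packet uncoded until it is delivered. Every inclusion of the packet of user $i$ delivers it with probability $p_i$, so it is included $1/p_i$ times on average. The first stage therefore has expected length at most
\[
\frac1\ell\sum_{i\text{ in the class}}\frac1{p_i}\le\frac{(1+\zeta)(1+o(1))}{(1-\zeta)L}\sum_{i\text{ in the class}}\kappa_i .
\]
The second stage has expected length at most $Am+o(1)$. Summing over classes gives $\frac1L\sum_{i\in\mathcal U}\kappa_i+O(\zeta M/L)+o(M/L)$. Since $\zeta$ is arbitrary, the lemma follows.

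\section{Proof of Lemma~\ref{lem:slow}}\label{ap:slow}
Take $\lfloor q_iN\rfloor$ packets of each user $i$, or all its packets if there are fewer. The shortfall is $o_P(N)$ because $q_i\le\theta_i$. Send each of them once, using at most $(1-\delta)N$ slots.

Let $\ell=\lceil M/(2A)\rceil$. For each lost packet, retain each user $j$ that received it with probability $1/(Ap_j)$. Every user other than the owner is then retained independently with probability $1/A$. By Chebyshev's inequality, fewer than $\ell-1$ users are retained with probability $O(1/M)$. Repeat such packets uncoded until delivery, at a total cost of $O(N/M)+o_P(N)$ slots.

For any other lost packet, choose $\ell-1$ retained users uniformly. File the packet under the set $\mathcal T$ formed by them and the owner. By symmetry, user $i$ has at most $q_iN/\binom{M-1}{\ell-1}+o_P(N)$ packets under each $\mathcal T\ni i$.

For each $\mathcal T$ in turn, repeatedly XOR one undelivered packet filed under $\mathcal T$ from every user that still has one. These sets are cliques, and user $i$ is served with probability $p_i\ge1/A$ in each slot until it has finished. By the law of large numbers, the total time is at most
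\[
\binom M\ell\frac{AN\max_iq_i}{\binom{M-1}{\ell-1}}+o_P(N)\le\frac{2A^3N}M+o_P(N).
\]

\section{Proof of Lemma~\ref{lem:rate}}\label{ap:rate}
The network is fixed in this proof. Let $N=nW$ be the length of epoch $n$.

\noindent{\bf Step 1: validity of the emulation.} Each action is chosen before its reception vector is seen. We may therefore draw these vectors in advance from separate i.i.d.\ lists without changing the law of the system. Use one list for the first transmissions of each user's packets of epoch $n$, and another for the emulated retransmissions. The emulation reads each list in order from its beginning, whether or not the foreground has already read an entry. Unsent packets of a user are interchangeable for counting deliveries. Thus, if run to completion, the emulation has the law of the batch procedure. When it needs an unsent packet for its $m$th request, one exists, since $m-1$ have been sent and at least $m$ were generated.

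Two properties are preserved by each emulated action. A packet delivered in the emulation is actually delivered. A packet that is actually undelivered is held by every user that holds it in the emulation. Indeed, the second property shows that the requested XOR, with delivered packets omitted, is a clique. It also shows that a user who decodes an actually undelivered packet in the emulation can decode it from the actual XOR.

\noindent{\bf Step 2: counting slots.} Let $U_i$ and $F_i$ be the numbers of first transmissions of user $i$'s packets of epoch $n$ in the completed emulation and in the foreground, respectively. Each delivered packet has a first transmission, so $U_i\ge q_iN-o_P(N)$. Since foreground blocks are i.i.d., $F_i=\hat u_iN+o_P(N)$. The emulation reuses $\min\{U_i,F_i\}$ transmissions for user $i$. It therefore needs at most
\[
\Big(b-\sum_i\min\{q_i,\hat u_i\}\Big)N+o_P(N)
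\]
slots. It is offered $(1-\sum_i\hat u_i-\beta)N+o_P(N)$ slots. By \eqref{eq:room}, only $o_P(N)$ of the transmissions that require a slot are abandoned. Each would deliver at most one packet per user, and the reused transmissions have all taken place already.

So user $i$ gets at least $q_iN-o_P(N)$ packets of epoch $n$ by the end of epoch $n+1$. The shortfall is at most $N$, and hence its mean is $o(N)$. Sum over epochs. The last two epochs that meet $[K]$ have total length $o(K)$, so $\E[x_i^+(K)]=o(K)$.

\section{Proof of Theorem~\ref{th:up}}\label{ap:up}
Let $(\uu,\uf)\in\mathcal F(\uq)$ and $v_i=f_i-p_iu_i$. Assume that erasures are independent or that all $v_i$ vanish. In the latter case no packet is marked and $\beta=0$. Take $\eta$ small in terms of $A$, and then $M$ large in terms of $A$ and $\eta$. Note that $f_i\ge p_iq_i\ge1/(A^2M)$ and $M/(2\eta)\le W\le2M/\eta$.

\noindent{\bf Step 1: foreground rates.} Include the simulated transmissions for now. Within a block, the generation slots of the successes of user $i$ form a stationary renewal process. Its gap $X$ is $\tau_i$ plus a geometric variable on $\{1,2,\dots\}$ with parameter $\theta_is_i$. Hence
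\begin{equation}\label{eq:X}
\frac{1+\eta}{f_i}\le\E[X]\le\frac1{f_i}+O(\eta M),\qquad \operatorname{Var}(X)\le\frac{u_i^2}{\theta_i^2f_i^2}.
\end{equation}
Packets are sent at rate $1/(s_i\E[X])\le u_i/(1+\eta)$. They are marked at rate $(s_i-p_i)/(s_i\E[X])\le v_i/(1+\eta)$. Selection and marking do not depend on receptions at users other than the owner, so Lemma~\ref{lem:fast} applies conditionally on the marked set. Therefore
\begin{equation}\label{eq:rates}
\hat u_i\le\frac{u_i}{1+\eta},\qquad \beta\le\frac1{(1+\eta)L}\sum_i\kappa_iv_i+o(1/L).
\end{equation}

\noindent{\bf Step 2: overflow.} The numbers of packets selected for different users in a frame are independent under any erasure law, since they depend on different transmissions. A frame contains at most one success per user, so each of these numbers is dominated by a geometric variable with parameter $1/A$. Their sum has mean at most $B/(1+\eta)$ and variance $O(M)$. The repair time has mean $O(M/L)$. By the inequalities of Chebyshev and Markov, the frame overflows with probability $o(1)$. A block has $\lceil\eta^{-2}\rceil$ frames, so the event $\mathcal E$ that one of them overflows also has probability $o(1)$.

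\noindent{\bf Step 3: age.} Fix a user $i$ and number the slots of a block $t=1,\dots,W$. Extend the renewal process of this block into a fictitious stationary past. Let $z(t)\ge0$ be the time from its last renewal at or before $t$ to $t$. By \eqref{eq:X},
\[
\bar z:=\E[z(t)]=\frac{\E[X(X-1)]}{2\E[X]}\le\frac{\E[X]}2+\frac{\operatorname{Var}(X)}{2\E[X]}\le\frac{1+(u_i/\theta_i)^2}{2f_i}+O(\eta M).
\]
In particular $\bar z=O(M)$.

Let $y(k)$ be $k$ minus the last slot, at or before $k$, in which a success of user $i$ was generated in a block without overflow. This slot is taken as $0$ if there is none. Such a success is delivered by the end of the next frame, so $h_i(k+2B)\le y(k)+2B$. In the numbering of one block,
\[
y(t)\le z(t)+W1_{\mathcal E}+y(0)\big(1_{\{z(t)\ge t\}}+1_{\mathcal E}\big),
\]
and $y(0)$ is independent of $z(t)$ and $\mathcal E$.

We have $\Pr(z(W)\ge W)\le\bar z/W=O(\eta)$. Thus $\E[y(W)]\le O(M)+\frac12\E[y(0)]$, and by induction $\E[y(0)]=O(M)$ in every block. By stationarity, $\sum_{t=1}^W\Pr(z(t)\ge t)\le\bar z$. Averaging over the block gives $\frac1W\sum_t\E[y(t)]\le\bar z+O(\eta M)$. Consequently
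\begin{equation}\label{eq:age}
J^\pi\le\frac1M\sum_i\alpha_i\frac{1+(u_i/\theta_i)^2}{2f_i}+O(\eta M).
\end{equation}

\noindent{\bf Step 4: rate constraints.} For an arbitrary erasure law, take $u_i=q_i$, $f_i=p_iq_i$ and $b=1$. Then $\hat u_i\le q_i$ and $\beta=0$, so \eqref{eq:room} holds. Lemma~\ref{lem:rate} and \eqref{eq:age} give \eqref{eq:up1}, since $\eta$ is arbitrary.

For independent erasures, let $(\uu,\uf)$ attain \eqref{eq:up2}. By \eqref{eq:F},
\begin{equation}\label{eq:slack}
\sum_i(u_i-q_i)+\frac1L\sum_i\kappa_iv_i\le\delta .
\end{equation}

\noindent{\bf Case 1: $\delta\ge\eta/L$.} Use the batch procedure of Lemma~\ref{lem:slow}. By \eqref{eq:rates}, $(\hat u_i-q_i)^+\le(u_i-q_i)/(1+\eta)$. By \eqref{eq:rates} and \eqref{eq:slack}, the left side of \eqref{eq:room} is at most $1-\delta+\delta/(1+\eta)+o(1/L)$. This is at most $1$ for large $M$. Hence $J(\uq)\le J^+(\uq)+O(\eta M)$.

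\noindent{\bf Case 2: $\delta<\eta/L$.} Now \eqref{eq:slack} gives $\sum_i(f_i-p_iq_i)=O(\eta)$. Also
\[
\frac{1+(q_i/\theta_i)^2}{2p_iq_i}\le\frac{1+(u_i/\theta_i)^2}{2f_i}+A^4M^2(f_i-p_iq_i).
\]
So \eqref{eq:up1} already gives $J(\uq)\le J^+(\uq)+O(\eta M)$.

Since $\eta$ is arbitrary, the proof is complete.

\section{Proof of Lemma~\ref{lem:cost}}\label{ap:cost}
Give the label $(i,m)$ to the $m$th packet of user $i$ that is first transmitted in the window. For every possible label $x$ and user $j$, draw in advance an indicator $Z_{x,j}$ that $j$ receives the first transmission of $x$. These indicators are independent, with $\Pr(Z_{x,j}=1)=e^{-a_j}$. As in Appendix~\ref{ap:rate}, this does not change the law of the system. The set $\mathcal P$ of labels actually used is determined by $M$ counts with sum at most $T$. It thus has at most $\binom{T+M}M\le4^T$ possible values.

For a retransmission slot $t$ of the window, let $\mathcal X_t$ be the set of packets of $\mathcal P$ in the transmitted clique. For the other slots, let $\mathcal X_t$ be empty. For a set $\mathcal X$ of labels with distinct owners, define its {\it weight} $a(\mathcal X)$ as the sum of $a_i$ over these owners. Each inclusion of a packet of user $i$ delivers it with probability $p_i$, and $\kappa_ip_i=a_i$. Hence
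\begin{equation}\label{eq:wt}
\sum_i\kappa_i\E[V_i]=\E\Big[\sum_ta(\mathcal X_t)\Big].
\end{equation}
We delete certain packets from all the $\mathcal X_t$ in three steps, and then bound the weight that survives. The deletions are only part of the analysis.

\noindent{\bf Step 1: packets used often.} Given that a packet is in $\mathcal P$, it lies in at least $n$ of the sets $\mathcal X_t$ with probability at most $(1-1/A)^{n-1}$. Delete the packets that lie in more than $D$ sets. The expected deleted weight is at most
\[
AT\sum_{n>D}n(1-1/A)^{n-1}\le\eta T/2
\]
for a suitable integer $D=D(A,\eta)$. Each remaining packet contributes at most $AD$ to the total weight. Events of probability $o(1)$ therefore contribute only $o(T)$ from now on.

\noindent{\bf Step 2: unusually well overheard sets.} Let $\sigma(\mathcal X)$ count the pairs $(x,j)$ such that $x\in\mathcal X$, user $j$ owns another packet of $\mathcal X$, and $Z_{x,j}=0$. For a constant $\gamma>0$, call a set $\mathcal X$ with distinct owners {\it exceptional} if
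\[
(1+\eta)L\le a(\mathcal X)\le3L\quad\text{and}\quad\sigma(\mathcal X)\le\gamma L^2 .
\]
The weight condition forces $\ell=|\mathcal X|$ to lie in $[L/A,3AL]$. A fixed set that satisfies it is exceptional with probability at most
\[
e^{-(\ell-1)a(\mathcal X)}\sum_{k\le\gamma L^2}\binom{\ell^2}ke^{Ak}.
\]
For small $\gamma=\gamma(A,\eta)$, the sum is at most $\exp\big(\gamma L^2(A+\ln(9eA^2/\gamma))\big)\le e^{\eta\ell L/4}$. For large $M$ we have $(\ell-1)(1+\eta)\ge\ell(1+3\eta/4)$. The probability is then at most $M^{-\ell(1+\eta/2)}$.

For each fixed candidate for $\mathcal P$, the expected number of exceptional subsets is thus at most
\[
\sum_{\ell\ge L/A}(TM^{-1-\eta/2})^\ell\le e^{-cL^2},\qquad c=c(A,\eta)>0 .
\]
Disjoint sets of labels involve independent indicators. Let $k_0=\lceil T/L^{3/2}\rceil$. A union bound over the candidates shows that $\mathcal P$ contains $k_0$ disjoint exceptional sets with probability at most $4^Te^{-cL^2k_0}=o(1)$.

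Delete the packets of a maximal family of disjoint exceptional subsets of $\mathcal P$. With probability $1-o(1)$, this removes weight at most $k_0\cdot3AL\cdot AD=o(T)$. No exceptional set survives.

\noindent{\bf Step 3: small cliques.} While some $\mathcal X_t$ has between $1$ and $\sqrt L$ surviving packets, delete those packets. Each retransmission slot triggers this at most once. The deleted weight is at most $AD\sqrt L\,R\le\eta LR$.

Let $\mathcal Y_t$ be what remains of $\mathcal X_t$. It is empty or has more than $\sqrt L$ packets. If $a(\mathcal Y_t)\ge(1+\eta)L$, greedily split it into $n\ge1$ parts with weights in $[(1+\eta)L,3L]$ and a remainder of weight less than $2L$. No part is exceptional, so $\sigma(\mathcal Y_t)\ge n\gamma L^2$, while $a(\mathcal Y_t)\le5nL$. In all cases,
\begin{equation}\label{eq:local}
a(\mathcal Y_t)\le(1+\eta)L+\frac{5\sigma(\mathcal Y_t)}{\gamma L}.
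\end{equation}

\noindent{\bf Step 4: side information from retransmissions.} We show that $\sum_t\sigma(\mathcal Y_t)=o(TL)$ with probability $1-o(1)$.

For each user $j$, build a set $\mathcal S_j$ of surviving packets that $j$ holds by the end of the window. Start with all packets of other users that share some $\mathcal Y_t$ with a packet of $j$. User $j$ holds them by the definition of a clique. If a member $x$ has $Z_{x,j}=0$, then $j$ first learned $x$ in a retransmission slot $t_j(x)$ of the window. We have $x\in\mathcal Y_{t_j(x)}$, and $j$ held all other packets of that set. Add $\mathcal Y_{t_j(x)}$ to $\mathcal S_j$, and repeat until nothing changes.

Let $\mathcal S_j^0=\{x\in\mathcal S_j:Z_{x,j}=0\}$ and $S=\sum_j|\mathcal S_j|$. A user learns at most one packet per slot, so the slots $t_j(x)$ for $x\in\mathcal S_j^0$ are distinct. Each of the corresponding sets lies in $\mathcal S_j$ and has more than $\sqrt L$ packets. Each packet lies in at most $D$ sets. Therefore
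\begin{equation}\label{eq:few}
\sqrt L\,|\mathcal S_j^0|\le D|\mathcal S_j|,\qquad \sum_t\sigma(\mathcal Y_t)\le D\sum_j|\mathcal S_j^0|\le\frac{D^2S}{\sqrt L}.
\end{equation}

It remains to bound $S$. The family $(\mathcal Y_t)_t$ is specified by $\mathcal P$ and by at most $D$ slots for each label. It has at most $4^T(T+1)^{DT}\le e^{2DTL}$ possible values. Given the family, build $\mathcal S_1,\dots,\mathcal S_M$ in turn, always examining the smallest unexamined member $x$ in a fixed order of the labels. Write the letter $0$ if $Z_{x,j}=1$. Otherwise write the rank, in $[D]$, of $t_j(x)$ among the slots whose sets contain $x$.

The family and this word determine the whole construction. If $S=n$, the word has length $n$, and by \eqref{eq:few} it has at most $Dn/\sqrt L$ nonzero letters. There are at most $e^{o(1)n}$ such words, uniformly in $n$. A fixed family and word specify at least $(1-D/\sqrt L)n$ distinct indicators $Z_{x,j}$ that must equal $1$. This event has probability at most $e^{-(1-o(1))n/A}$. A union bound gives, for large $M$,
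\[
\Pr(S\ge6ADTL)\le e^{2DTL}\sum_{n\ge6ADTL}e^{-n/(2A)}=o(1).
\]
By \eqref{eq:few}, with probability $1-o(1)$ we have $\sum_t\sigma(\mathcal Y_t)\le6AD^3T\sqrt L$.

Now sum \eqref{eq:local} over the $R$ retransmission slots and restore the deleted weight. The right side of \eqref{eq:wt} is at most $(1+2\eta)L\,\E[R]+\eta T/2+o(T)$, which proves the lemma.

\section{Proof of Lemma~\ref{lem:single}}\label{ap:single}
Drop the user index and put
\[
\tau=\frac1f-\frac1\theta\ge0,\qquad c=\frac1f+\frac12,\qquad
\nu=\frac{\tau^2}2+\frac{\tau+1/2}\theta=\frac1{2f^2}-\frac{1-\theta}{2\theta^2}.
\]

\noindent{\bf Step 1: a potential function.} For $z\ge0$, let $\psi_0(z)=z/\theta+\tau^2/2$ and $\psi(z)=\psi_0(z)-\frac12((\tau-z)^+)^2$. Then $\psi(0)=0$, and
\begin{align}
\psi(z+1)-\psi(z)&=\frac1\theta+\int_z^{z+1}(\tau-y)^+dy\ge\max\Big\{\frac1\theta,\ c-z-1\Big\},\label{eq:p1}\\
\theta\big(\psi_0(z+1)-\nu\big)&=z+1-c+1/\theta .\label{eq:p2}
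\end{align}
Identity \eqref{eq:p2} is equivalent to $\psi_0(z)=z+1-c+\theta\nu+(1-\theta)\psi_0(z+1)$. Since $\psi_0-\psi$ is nonnegative and nonincreasing, the same relation holds for $\psi$ with ``$\le$''. Together with \eqref{eq:p1}, this gives
\begin{equation}\label{eq:p3}
\psi(z)\le z+1-c+\theta\min\{\psi(z+1),\nu\}+(1-\theta)\psi(z+1).
\end{equation}

For $0\le w\le z$, let $\Psi(z,w)=\min\{\psi(z),\nu+\psi(w)\}$. We claim that
\begin{equation}\label{eq:p4}
\Psi(z,w)\le z+1-c+\theta\Psi(z+1,0)+(1-\theta)\Psi(z+1,w+1).
\end{equation}
If $\psi(z+1)\le\nu+\psi(w+1)$, this follows from \eqref{eq:p3}. Otherwise $\Psi(z+1,0)=\nu$, and the right side of \eqref{eq:p4} equals $z+1-c+\nu+(1-\theta)\psi(w+1)$. In this case \eqref{eq:p2} and $\psi\le\psi_0$ give $z+1-c>\theta\psi(w+1)-1/\theta$. The right side therefore exceeds $\nu+\psi(w+1)-1/\theta\ge\nu+\psi(w)$, as required.

\noindent{\bf Step 2: summation.} Let the window be $k_0+1,\dots,k_0+T$. Pretend that a packet was generated and delivered in slot $k_0$. At the end of slot $k\ge k_0$, let $z(k)$ be $k$ minus the latest generation slot of a delivered packet. Let $w(k)$ be $k$ minus the latest generation slot of any packet. Then $h(k+1)\ge z(k)+1$.

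In the next slot, $(z,w)$ first moves to $(z+1,0)$ with probability $\theta$, and to $(z+1,w+1)$ otherwise, independently of the past. A delivery counted by $N$ may then lower the first coordinate, but not below the second. Other deliveries have no effect. Since $\psi(w)\le\Psi(z,w)\le\nu+\psi(w)$, a delivery lowers $\Psi$ by at most $\nu$.

Initially $\Psi=0$. At the end, $\E[w]\le1/\theta$, so $\E[\Psi]\le\nu+\tau^2/2+1/\theta^2\le2/f^2$. Summing \eqref{eq:p4} in expectation yields
\[
\frac1T\sum_{k=k_0+1}^{k_0+T}\E[h(k)]\ge c-\nu\frac{\E[N]}T-\frac2{f^2T}.
\]
The lemma follows because $0\le\nu\le1/(2f^2)$ and
\[
c-\nu f=\frac{1+(f/\theta)^2}{2f}+\frac12\Big(1-\frac f\theta\Big)\ge\frac{1+(f/\theta)^2}{2f}.
\]

\section{Proof of Theorem~\ref{th:low}}\label{ap:low}
Fix $\eta\in(0,1)$, a large $M$, and a policy $\pi$ that meets the rate constraints. Partition time into windows of $T=\lceil M/\eta\rceil$ slots. Consider the expected per-slot numbers of first transmissions for user $i$, of deliveries counted by the $V_i$ of Lemma~\ref{lem:cost}, and of retransmissions. Choose a sequence of horizons, all multiples of $T$, along which they converge to $u_i$, $v_i$ and $\rho$, respectively.

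A delivered packet must have been generated and first transmitted. A packet counted by $V_i$ was lost at its first transmission. With Lemma~\ref{lem:cost}, this gives
\[
q_i\le u_i\le\theta_i,\qquad v_i\le\epsilon_iu_i,\qquad\sum_iu_i+\rho\le1,\qquad\sum_i\kappa_iv_i\le(1+2\eta)L\rho+\eta .
\]
Since $\sum_i\kappa_iv_i\le A^2$, the last inequality implies $L\rho\ge\sum_i\kappa_iv_i-O(\eta)$. Scaling the $v_i$ down by a common factor if necessary, we obtain $v_i'\in[0,v_i]$ with
\[
\sum_i\kappa_iv_i'\le L\rho,\qquad\sum_i(v_i-v_i')=O(\eta).
\]
Set $f_i=p_iu_i+v_i'$. Then $(\uu,\uf)\in\mathcal F(\uq)$ and $1/(A^2M)\le f_i\le\theta_i$.

A packet generated and delivered in the same window is delivered by its first transmission or is counted by $V_i$. The limiting rate of such packets is therefore at most $p_iu_i+v_i=f_i+v_i-v_i'$. Apply the last inequality for $\frac1T\sum_k\E[h(k)]$ in Appendix~\ref{ap:single} to every window, with $f=f_i$. That inequality is linear in $\E[N_i]$, so it can be averaged over windows. Along the chosen horizons, the lower limit of the mean age of user $i$ is thus at least
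\[
\frac{1+(f_i/\theta_i)^2}{2f_i}-\frac{A^4M^2}2(v_i-v_i')-2A^4\eta M .
\]
Multiplying by $\alpha_i/M$ and summing gives $J^\pi\ge J^-(\uq)-O(\eta M)$. Since $\eta$ is arbitrary, the theorem follows.

\section{Proof of Theorem~\ref{th:match}}\label{ap:match}
On $\mathcal F(\uq)$ we have $f_i\le u_i\le\theta_i$, which gives $J^-\le J^+\le2J^-$. Also $\sum_if_i\le1$, so $\sum_i1/f_i\ge M^2$ and $J^-\ge M/(2A)$. Additive errors $o(M)$ are therefore relative errors $o(1)$.

For (a), note that on $\mathcal F(\uq)$,
\[
0\le\frac{(f_i/\theta_i)^2}{2f_i}\le\frac{(u_i/\theta_i)^2}{2f_i}\le\frac A{2\theta_i}=o(M).
\]
So $J^-$ and $J^+$ are both within $o(M)$ of the stated minimum, and Theorems~\ref{th:up} and~\ref{th:low} apply.

For (b), let $G(\uu)$ be the objective defining $J^0$. The function $f\mapsto(1+(f/\theta_i)^2)/(2f)$ decreases on $(0,\theta_i]$. Hence $G(\uf)\ge G(\uu)\ge J^0$ on $\mathcal F(\uq)$, and $J^-\ge J^0$.

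Conversely, let $\uu$ attain $J^0$. Put $\zeta=A^2/(\delta L)\to0$ and $\uu'=(1-\zeta)\uu+\zeta\uq$. Then $\sum_iu_i'\le1-\zeta\delta=1-A^2/L$, so $(\uu',\uu')\in\mathcal F(\uq)$. Since $(1-\zeta)u_i\le u_i'\le u_i$, we get $J^+\le G(\uu')\le J^0/(1-\zeta)$. Theorems~\ref{th:up} and~\ref{th:low} complete the proof.

\section{Proof of Corollary~\ref{cor}}\label{ap:cor}
Assumption~\ref{as} holds for some fixed $A$. Write $p=1-\epsilon$ and $\kappa=\ln(1/p)/p$. The set $\mathcal F(\uq)$ is convex and invariant under permutations of the users. By Theorem~\ref{th:match}(a), it follows that $J(\uq)=(1+o(1))M/(2F)$, where $F$ is the maximum of $\sum_if_i$ over $\mathcal F(\uq)$.

Let $v=\min\{\epsilon,\delta L/\kappa\}$. The constraints \eqref{eq:F} give $F\le1$ and $F\le p+\delta L/\kappa$, so $F\le p+v$. For large $M$, the point
\[
u_i=\frac{1-\kappa v/L}M,\qquad f_i=(p+v)u_i
\]
is feasible. Hence $F=(1+o(1))(p+v)$. Since $p+v=\min\{1,p(1+\delta\log_{1/p}M)\}$, this proves \eqref{eq:curve}.

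Finally, $q_i\le\theta$ for large $M$. By Lemma~\ref{lem:slow}, there is a constant $c$ such that $\uq$ has load at most $1$ whenever $\delta\ge c/M$. Lemma~\ref{lem:rate}, with $u_i=q_i$ and $f_i=pq_i$, then shows that $\uq\in\mathcal C$.

\end{document}
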